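\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\tK}{\tilde K}
\newcommand{\bx}{\bar x}
\newcommand{\cR}{\mathcal R}
\newcommand{\hM}{\widehat M}
\newcommand{\p}{\partial}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\spn}{span}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]

\begin{document}
\title{\textsf{Constrained Best Approximation with Nonconvex Constraints and No Constraint Qualification}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study best approximation from $\tK:=C\cap K$, where $C\subseteq\R^n$ is closed and convex and $K$ is given by finitely many nonconvex inequalities $g_j\le0$. When $\tK$ is convex, we prove a perturbation property and a Lagrange multiplier characterization that need no constraint qualification and use at most $\dim\tK$ multipliers. The set $C$ is restricted to the affine hull of $\tK$, and the perturbing vectors are selected by a lexicographic sign test. They are tangential subgradients for nondegenerate tangentially convex constraints, and explicit higher derivatives for smooth constraints that vanish to finite order. These two classes cover all real analytic systems, however degenerate. For them, convexity of $\tK$ can be replaced by a weaker condition at the best approximation, and we prove a converse showing that this condition cannot be weakened. The results remove Abadie's constraint qualification from a theorem of Mohebi. We also show that the original form of that theorem needs an additional closedness assumption.

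\medskip\noindent\textbf{Mathematics Subject Classification.} 41A29; 41A50; 90C26; 90C46.
\end{abstract}

\section{Introduction}

A best approximation $\bx$ to $x$ from $\tK=C\cap K$ has the perturbation property if it is also the best approximation to $x-u$ from the simpler set $C$, where $u$ is built from the constraints defining $K$. For convex constraints this property is governed by the strong conical hull intersection property (strong CHIP) and by related qualifications \cite{Deu,DLW,LJ}.

Much later work allows nonconvex constraint functions. Lasserre \cite{Las} showed that the usual multiplier rule on a convex feasible set remains valid under Slater's condition and a nondegeneracy assumption. This was extended to nonsmooth constraints in \cite{DL,ML15} and to nearly convex sets in \cite{Ho}. Best approximation in this setting is treated in \cite{CJLM,JM19}. Mohebi \cite{Moh} considered tangentially convex constraints, assuming that $\tK$ is closed and convex, that $K$ is closed and nearly convex at $\bx$, and that a nonsmooth Abadie qualification holds. Bakhtiari and Mohebi \cite{BM} used Guignard's qualification and a closedness condition for infinite differentiable systems. Characterizations without a qualification are known for convex data, through facial reduction \cite{BW,DLW}, limiting $\varepsilon$-subgradients \cite{JM05} or essential multipliers \cite{LST}. For degenerate smooth constraints there are higher-order conditions, which rest on substitute assumptions such as $p$-regularity \cite{BT}.

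In this paper, we dispense with both the constraint qualification and the convexity of the constraint functions. Our main result, Theorem \ref{main}, states that for convex $\tK$
\[
\bx=P_{\tK}(x)\iff \bx=P_{C_0}\Big(x-\sum_{i=1}^r\lambda_i\eta_i\Big)
\]
for some $r\le\dim\tK$, some $\lambda_i\ge0$ and some \emph{frame gradients} $\eta_i$ of the constraints. Here $C_0$ is the intersection of $C$ with the affine hull of $\tK$, so $C_0=C$ when $\tK$ has interior points. A frame gradient of a nondegenerate tangentially convex constraint is a tangential subgradient. For a smooth constraint vanishing to order $p$, it is the gradient at $\bx$ of a directional derivative of order $p-1$. We say that constraints of these kinds are of finite type. For them the result extends to nonconvex $\tK$, and Theorem \ref{sharp} determines how far. For other continuous tangentially convex constraints, frame gradients are limits of scaled tangential subgradients at nearby points.

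Some change in the classical conclusion is unavoidable. Example \ref{lens} satisfies all the hypotheses of \cite[Theorems 3.1, 4.1 and 4.2]{Moh}, but not their conclusions. Corollary \ref{first} identifies the missing assumption.

Several of our tools have a history. Restricting $C$ is in the spirit of \cite{BW,DLW}. The lexicographic description of faces is due to Mart\'{\i}nez-Legaz \cite{ML97}. Iterated directional limits appear in Nesterov's lexicographic derivatives \cite{Nes} and in the lexicographic tangent cones of Roshchina and Tun\c{c}el \cite{RT}. Localization of homogeneous polynomials is used in \cite{ABG}. Sinn \cite{Sin} describes extreme normals of convex semialgebraic bodies through limits of tangent hyperplanes. Our contribution is the exact multiplier rule and its converse.

Section 2 introduces frames and proves the sign rules that we need. Section 3 constructs the frame gradients and uses them to compute the dual cone of $\tK-\bx$. Section 4 contains the characterizations of best approximation, their relation to the strong CHIP, and examples.

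\section{Preliminaries}

Let $C\subseteq\R^n$ be closed and convex, let $g_1,\dots,g_m:\R^n\to\R$, and put
\[
K:=\{x: g_j(x)\le0,\ j=1,\dots,m\},\qquad \tK:=C\cap K.
\]
Fix $\bx\in\tK$ and let $I(\bx):=\{j:g_j(\bx)=0\}$. For $W\subseteq\R^n$ we write
\[
W^\circ:=\{u:\la u,w\ra\le0\ \ \forall\, w\in W\},\qquad \cone W:=\{sw:s\ge0,\ w\in W\}.
\]
The contingent cone of $W$ at $\bx$ is $T_W(\bx)$, and $P_W(x)$ is the set of points of $W$ nearest to $x$. We write $\bx=P_W(x)$ when this set is $\{\bx\}$. For convex $W\ni\bx$, this happens exactly when $x-\bx\in(W-\bx)^\circ$. The pair $\{C,K\}$ has the \emph{strong CHIP} at $\bx$ if $(\tK-\bx)^\circ=(C-\bx)^\circ+(K-\bx)^\circ$.

A function $g$ is \emph{tangentially convex} at $y$ if the one-sided directional derivative $g'(y,\cdot)$ exists and is finite and convex. In that case $g'(y,\cdot)$ is the support function of the nonempty compact convex set
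\[
\p_Tg(y):=\{\eta:\la\eta,w\ra\le g'(y,w)\ \ \forall\, w\in\R^n\}.
\]
When all $g_j$ are tangentially convex at $\bx$, we put
\[
M(\bx):=\sum_{j\in I(\bx)}\cone\p_Tg_j(\bx),\qquad D(\bx):=M(\bx)^\circ .
\]
The nonsmooth Abadie qualification of \cite{Moh} is the inclusion $D(\bx)\subseteq T_{\tK}(\bx)$.

\begin{defi}[First-order convexity]
Let $\cR$ be the cone of all $w$ such that $\bx+s_kw\in\tK$ for some sequence $s_k\to0^+$. We call $\tK$ \emph{first-order convex at $\bx$} if $\cl\cR$ is convex and contains $\tK-\bx$.
\end{defi}

Every convex set is first-order convex at each of its points. Near convexity of $\tK$ at $\bx$ means that $\tK-\bx\subseteq\cR$. It gives $\cl\cR=T_{\tK}(\bx)$, so a nearly convex set with a convex contingent cone is also first-order convex. Example \ref{nonconv} shows that the converse fails.

\begin{lem}\label{opt}
Let $\tK$ be first-order convex at $\bx$. Then $\cl\cR=T_{\tK}(\bx)$ and $\cR^\circ=(\tK-\bx)^\circ$. A convex function $f:\R^n\to\R$ attains its minimum over $\tK$ at $\bx$ if and only if $0\in\p f(\bx)+(\tK-\bx)^\circ$. Moreover,
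\[
\bx\in P_{\tK}(x)\iff x-\bx\in(\tK-\bx)^\circ\iff\bx=P_{\tK}(x).
\]
\end{lem}

\begin{proof}
The two identities follow from $\cl\cR\subseteq T_{\tK}(\bx)\subseteq\cl\cone(\tK-\bx)\subseteq\cl\cR$. If $\bx$ minimizes $f$ over $\tK$, then $f'(\bx,\cdot)\ge0$ on $\cR$, and hence on $\cl\cR$. Thus $\bx$ minimizes $f$ over $\tK$ if and only if it does so over the larger convex set $\bx+\cl\cR$. The multiplier condition now follows from \cite[Theorem 27.4]{Roc}. For the last assertion take the strictly convex function $f=\frac12\|\cdot-x\|^2$.
\end{proof}

Throughout the paper,
\[
L:=\spn(\tK-\bx),\qquad d:=\dim L,\qquad C_0:=C\cap(\bx+L),
\]
and $\Pi$ is the orthogonal projection onto $L$. If $d=0$, then $C_0=\tK=\{\bx\}$ and no perturbation is needed, so we assume $d\ge1$. Put
\[
N:=(\tK-\bx)^\circ\cap L,\qquad N_0:=(C_0-\bx)^\circ\cap L .
\]
Then $N_0\subseteq N$, $(\tK-\bx)^\circ=N+L^\perp$ and $(C_0-\bx)^\circ=N_0+L^\perp$. The closed convex cone $N$ contains no line, because $\tK-\bx$ spans $L$.

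Let $V=(v_1,\dots,v_d)$ be an ordered basis of $L$. For $t\in(0,\infty)^d$ put
\[
w_V(t):=t_1v_1+t_1t_2v_2+\dots+t_1t_2\cdots t_dv_d .
\]
Equivalently,
\begin{equation}\label{z}
w_V(t)=t_1z_1,\quad\text{where } z_d:=v_d,\quad z_k:=v_k+t_{k+1}z_{k+1}\ \ (k<d).
\end{equation}
A statement about $t$ holds \emph{eventually} if it holds under the quantifiers
\[
\exists\,\varepsilon_d>0\ \ \forall\, t_d\in(0,\varepsilon_d)\ \ \cdots\ \ \exists\,\varepsilon_1>0\ \ \forall\, t_1\in(0,\varepsilon_1).
\]
Thus $\varepsilon_k$ may depend on $t_{k+1},\dots,t_d$. If finitely many statements hold eventually, so does their conjunction, and it is then true for at least one $t$.

For $u\in L\setminus\{0\}$ we write $u\prec_V0$ if the first nonzero term of $\la u,v_1\ra,\dots,\la u,v_d\ra$ is negative, and $u\succ_V0$ otherwise. For $Z\subseteq L$, the notation $Z\prec_V0$ means that $u\prec_V0$ for every nonzero $u\in Z$. A \emph{frame} is an ordered orthonormal basis. For a frame $V$ let $V^-:=(v_1,\dots,v_{d-1},-v_d)$. Directly from the definitions,
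\begin{equation}\label{flip}
u\prec_V0\ \text{ and }\ u\succ_{V^-}0\iff u=-cv_d\ \text{ for some }c>0 .
\end{equation}

\begin{lem}\label{compact}
Let $V$ be an ordered basis of $L$, and let $Z\subseteq L\setminus\{0\}$ be compact with $Z\prec_V0$. Then, eventually, $\la u,w_V(t)\ra<0$ for all $u\in Z$ simultaneously.
\end{lem}

\begin{proof}
Let $Z_k:=\{u\in Z:u\perp v_1,\dots,v_{k-1}\}$. Then $\la\cdot,z_d\ra<0$ on $Z_d$. Suppose that $z_{k+1}$ has been fixed with $\la\cdot,z_{k+1}\ra<0$ on $Z_{k+1}$. On $Z_k$ we have $\la\cdot,v_k\ra\le0$. The compact set $\{u\in Z_k:\la u,z_{k+1}\ra\ge0\}$ misses $Z_{k+1}$, so on it $\la\cdot,v_k\ra\le-\delta$ for some $\delta>0$. Hence $\la\cdot,z_k\ra<0$ on $Z_k$ for all small $t_{k+1}$. Downward induction reaches $Z_1=Z$.
\end{proof}

Applying the lemma to $\{-u\}$ shows that $\la u,w_V(t)\ra>0$ eventually whenever $u\succ_V0$.

\begin{lem}\label{convex}
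Let $\bx\in A\subseteq\bx+L$ and let $V$ be an ordered basis of $L$. If $\bx+w_V(t)\in A$ eventually, then $(A-\bx)^\circ\cap L\prec_V0$. The converse holds when $A$ is convex.
\end{lem}

\begin{proof}
The first assertion follows from the preceding observation. For the converse, Lemma \ref{compact} shows that eventually $\la u,z_1\ra<0$ for all unit vectors $u\in(A-\bx)^\circ\cap L$. Such a $z_1$ cannot be separated in $L$ from the convex cone $\cone(A-\bx)$, so it belongs to that cone. By convexity, $\bx+t_1z_1\in A$ for all small $t_1$.
\end{proof}

The next lemma is a case of the lexicographic description of faces \cite{ML97}. We include a proof.

\begin{lem}\label{extreme}
Let the unit vector $\nu$ generate an extreme ray of $N$. Then there is a frame $V$ with $v_d=-\nu$ and $N\prec_V0$.
\end{lem}

\begin{proof}
Let $N'$ be the orthogonal projection of $N$ onto $H:=L\cap\nu^\perp$. If $u,u'\in N$ have opposite projections, then $u+u'\in N\cap\R\nu=\R_+\nu$, and extremality gives $u,u'\in\R_+\nu$. Hence the convex cone $N'$ contains no line. Its intersection with any nonzero subspace therefore lies in a closed half-space of that subspace. So we can choose orthonormal vectors $v_1,\dots,v_{d-1}\in H$ successively, with $\la\cdot,v_k\ra\le0$ on $N'\cap\{v_1,\dots,v_{k-1}\}^\perp$. Put $v_d:=-\nu$. Every $u\in N$ with nonzero projection satisfies $u\prec_V0$, and so does $\nu$.
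\end{proof}

\begin{defi}[Finite type]\label{type}
The constraint $g_j$ is of \emph{finite type} at $\bx$ if one of the following holds. In each case we define its \emph{leading part} $h_j:L\to\R$.
\begin{itemize}
\item[(T0)] For each $w\in L$, $g_j(\bx+sw)\le0$ for all small $s>0$. We put $h_j:=-1$.
\item[(T1)] $g_j(\bx)=0$, $g_j$ is tangentially convex at $\bx$, and $0\notin\Pi\p_Tg_j(\bx)$. We put $h_j:=g_j'(\bx,\cdot)$.
\item[(T2)] For some $p\ge1$, $g_j$ is of class $C^p$ near $\bx$, and the Taylor polynomial of order $p$ of $L\ni w\mapsto g_j(\bx+w)$ is nonzero and homogeneous of degree $p$. We let $h_j$ be this polynomial.
\end{itemize}
If several cases apply, we fix one of them.
\end{defi}

An inactive constraint that is continuous or tangentially convex at $\bx$ satisfies (T0). Every real analytic constraint satisfies (T0) or (T2). In all three cases, for $w\in L$ and all small $s>0$,
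\begin{equation}\label{lead}
h_j(w)<0\ \Longrightarrow\ g_j(\bx+sw)\le0,\qquad h_j(w)>0\ \Longrightarrow\ g_j(\bx+sw)>0 .
\end{equation}

By a \emph{model function} we mean a nonzero homogeneous polynomial (possibly constant), or a finite sublinear function that takes a negative value. Each leading part is a model function. A model function is continuous, its sign is constant on open rays, and its zero set is nowhere dense. In the sublinear case the last claim holds because a local minimum of a convex function is global.

We write $\p_V^\alpha:=\p_{v_1}^{\alpha_1}\cdots\p_{v_d}^{\alpha_d}$, where $\p_v$ is differentiation in the direction $v$.

\begin{lem}\label{sign}
Let $h$ be a model function on $L$ and let $V$ be a frame. Then $h(w_V(t))$ eventually has a constant sign $\sigma_V(h)\in\{-1,1\}$, given as follows.

\noindent$(a)$ If $h$ is the support function of a compact convex set $Z\subseteq L$, then $\sigma_V(h)=-1$ if and only if $Z\prec_V0$.

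\noindent$(b)$ If $h$ is a polynomial, then $\sigma_V(h)$ is the sign of $\p_V^\alpha h(0)$, where $\alpha$ is the lexicographically largest multi-index for which this number is nonzero.
\end{lem}

\begin{proof}
In $(a)$ we have $0\notin Z$, so Lemma \ref{compact} and the observation after it apply.

For $(b)$, write $h(\sum y_iv_i)=\sum c_\alpha y^\alpha$. The substitution $y_i=t_1\cdots t_i$ turns $y^\alpha$ into $t^\beta$, where $\beta_k=\alpha_k+\dots+\alpha_d$. Since $|\alpha|$ is fixed, the lexicographically largest $\alpha$ gives the lexicographically smallest $\beta$. A nonzero polynomial in $t$ eventually has the sign of the coefficient of its lexicographically smallest monomial. To see this, factor out the lowest power of $t_1$ and apply induction to its coefficient, which is a polynomial in $t_2,\dots,t_d$.
\end{proof}

The last lemma of this section is needed only for the converse results. The notions above make sense in any Euclidean space in place of $L$.

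\begin{lem}\label{cross}
Let $h_1,\dots,h_m$ be model functions on a Euclidean space $E$ of dimension $d\ge1$, and let $h:=\max_jh_j$. Suppose that an open convex cone $U\subseteq E$ contains points $a,b$ with $h(a)<0<h(b)$. Then there is a frame $V$ of $E$ such that $\sigma_V(h_j)=-1$ for all $j$, $\sigma_{V^-}(h_j)=1$ for some $j$, and the first vectors of both $V$ and $V^-$ lie in $U$.
\end{lem}

\begin{proof}
We use induction on $d$. Small perturbations of $a$ and $b$ preserve the hypothesis. If $d=1$, we may take $a,b\ne0$. They then lie on opposite rays, and $v_1:=a/\|a\|$ works.

Let $d\ge2$. Let $\Phi$ be the product of the distinct irreducible factors of those $h_j$ that are polynomials, with $\Phi=1$ if there are no such factors. It is homogeneous and square-free. Perturb $b$ so that $e:=b-a$ satisfies $\Phi(e)\ne0$. If $\Phi$ is not constant, take linear coordinates $(y',s)$ with last basis vector $e$. The leading coefficient of $\Phi$ in $s$ is $\Phi(e)$, and by Gauss's lemma $\Phi$ is square-free in $\R(y')[s]$. Its discriminant is therefore a nonzero polynomial in $y'$. After a small common translation of $a$ and $b$, we may thus assume that $a\notin\R e$ and that $s\mapsto\Phi(a+se)$ has only simple roots.

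Since $h_j(a)<0$, each $h_j$ has finitely many zeros on the line $a+\R e$. Let
\[
s_0:=\inf\{s\ge0:h(a+se)>0\}\in(0,1),\qquad c:=a+s_0e\in U\setminus\{0\}.
\]
Then $h(c)=0$, and there is an index $j_0$ such that, for all small $s>0$,
\begin{equation}\label{sides}
h_j(c-se)<0\ \text{ for all }j,\qquad h_{j_0}(c+se)>0 .
\end{equation}
If $h_j(c)<0$, put $k_j:=-1$. If $h_j(c)=0$, let $k_j$ be the lowest nonzero homogeneous part of $h_j(c+\cdot)$ in the polynomial case, and let $k_j:=h_j'(c,\cdot)$ in the sublinear case. Then
\begin{equation}\label{local}
k_j(z)\neq0\ \Longrightarrow\ h_j(c+sz)\text{ has the sign of }k_j(z)\text{ for all small }s>0 .
\end{equation}

We claim that $k_j(\pm e)\ne0$. Only the case $h_j(c)=0$ needs proof. If $h_j$ is a polynomial, each irreducible factor $q$ with $q(c)=0$ satisfies $\la\nabla q(c),e\ra\ne0$, because $s_0$ is a simple root. The claim follows, since lowest homogeneous parts multiply. If $h_j$ is sublinear, then $s_0k_j(-e)\le h_j(a)<0$ and $k_j(e)\ge-k_j(-e)>0$. This proves the claim. Now \eqref{sides} and \eqref{local} give
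\[
\max_jk_j(-e)<0<\max_jk_j(e).
\]

If $h_j$ is homogeneous of degree $p$, then for $\tau\in\R$ and small $s>0$,
\[
h_j\big(c+s(z+\tau c)\big)=(1+s\tau)^p\,h_j\Big(c+\frac{s}{1+s\tau}\,z\Big).
\]
Hence $k_j(z+\tau c)=k_j(z)$. It follows that the restrictions of the $k_j$ to $E':=E\cap c^\perp$ are model functions whose maximum takes both signs. The induction hypothesis, with $E'$ as the open cone, gives a frame $V'=(v_2,\dots,v_d)$ of $E'$. Put $V:=(c/\|c\|,v_2,\dots,v_d)$. Applying \eqref{local} to the vector $z_2$ of \eqref{z} gives $\sigma_V(h_j)=\sigma_{V'}(k_j)$ and $\sigma_{V^-}(h_j)=\sigma_{(V')^-}(k_j)$. So $V$ has the required properties.
\end{proof}

\section{Dual Cone Characterizations of the Set $\tK$}

We first select the frames that will carry multipliers.

\begin{defi}[Feasible and boundary frames]
A frame $V$ of $L$ is \emph{feasible} if $\bx+w_V(t)\in\tK$ eventually. A feasible frame $V$ is a \emph{boundary frame of $g_j$} if it is not true that $g_j(\bx+w_{V^-}(t))\le0$ eventually.
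\end{defi}

A constraint satisfying (T0) has no boundary frame. This plays the role of complementary slackness. If $g_j$ is of finite type, then by \eqref{z} and \eqref{lead},
\begin{equation}\label{one}
g_j(\bx+w_V(t))\le0\ \text{ eventually}\iff\sigma_V(h_j)=-1 .
\end{equation}
If all constraints are of finite type, Lemma \ref{convex} therefore gives
\begin{equation}\label{test}
V\text{ is feasible}\iff N_0\prec_V0\ \text{ and }\ \sigma_V(h_j)=-1\text{ for all }j .
\end{equation}
By Lemma \ref{sign}, boundary frames are then recognized from $N_0$ and from derivatives of the constraints at the single point $\bx$.

\begin{thm}\label{grad}
Let $V$ be a boundary frame of $g_j$.

\noindent$(a)$ In case {\rm(T1)}, there is $\eta\in\p_Tg_j(\bx)$ such that $\Pi\eta$ is a positive multiple of $-v_d$.

\noindent$(b)$ In case {\rm(T2)}, let $\alpha$ be the lexicographically largest multi-index with $|\alpha|=p$ and $\p_V^\alpha g_j(\bx)\ne0$. Then $\alpha_d$ is odd, and for
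\begin{equation}\label{eta}
\eta:=\nabla\big(\p_{v_1}^{\alpha_1}\cdots\p_{v_{d-1}}^{\alpha_{d-1}}\p_{v_d}^{\alpha_d-1}g_j\big)(\bx)
\end{equation}
the vector $\Pi\eta$ is a positive multiple of $-v_d$.

\noindent$(c)$ Suppose that $\tK$ is convex and that $g_j$ is upper semicontinuous and tangentially convex at every point near $\bx$. Then there are points $x_k\to\bx$ in $\bx+L$ with $g_j(x_k)>0$, vectors $\eta_k\in\p_Tg_j(x_k)$ and numbers $\mu_k>0$ such that $\mu_k\Pi\eta_k\to-v_d$.
\end{thm}

\begin{proof}
In $(a)$ and $(b)$ we have $\sigma_V(h_j)=-1$ and $\sigma_{V^-}(h_j)=1$ by \eqref{one}.

$(a)$ By Lemma \ref{sign}$(a)$, some $u\in\Pi\p_Tg_j(\bx)$ satisfies both $u\prec_V0$ and $u\succ_{V^-}0$. Now apply \eqref{flip}.

$(b)$ By Lemma \ref{sign}$(b)$, $\p_V^\alpha g_j(\bx)<0$ and $\sigma_{V^-}(h_j)=(-1)^{\alpha_d}\sigma_V(h_j)$. So $\alpha_d$ is odd and $\la\eta,v_d\ra=\p_V^\alpha g_j(\bx)<0$. For $i<d$, the number $\la\eta,v_i\ra$ is a derivative of order $p$ whose multi-index is lexicographically larger than $\alpha$. Hence it is zero.

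$(c)$ Write $g:=g_j$ and $\nu:=-v_d$. Fix $\rho\ge1$ and a small $\varepsilon>0$. For $i<d$, the bases $(v_1,\dots,v_{d-1},v_d\pm d\rho v_i)$ define the same relation $\prec$ as $V$. Put $b:=\bx+w_V(t)$ and $r:=t_1\cdots t_d$. By both parts of Lemma \ref{convex}, eventually
\[
b\in\tK,\qquad b\pm d\rho rv_i\in\tK\ \ (i<d),\qquad \|b-\bx\|<\varepsilon,\qquad \rho r<\varepsilon .
\]
Since $V$ is a boundary frame, we can fix such a $t$ for which also $g(z)>0$, where $z:=\bx+w_{V^-}(t)=b+2r\nu$.

Write the points of $\bx+L$ as $y=b+r(s\nu+q)$ with $s\in\R$ and $q\in L\cap\nu^\perp$. By convexity, the points with $s=0$ and $\|q\|\le\rho$ lie in $\tK$. Define
\[
\varphi(y):=s+3\|q\|^2/\rho^2,\qquad B:=\{y\in\bx+L:s\ge0,\ \varphi(y)\le3\}.
\]
The compact set $B$ lies within distance $5\varepsilon$ of $\bx$. It contains $z$, and $\varphi(z)=2$. Let $\theta(\tau):=\frac12g(z)e^{\kappa(\tau-2)}$, with $\kappa>0$ so large that $\theta(3)>\max_Bg$. The function $g-\theta\circ\varphi$ is positive at $z$, and negative at the points of $B$ where $s=0$ or $\varphi=3$. It therefore attains its maximum over $B$ at a point $y$ interior to $B$ in $\bx+L$. Thus
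\[
g'(y,w)\le\theta'(\varphi(y))\,\la\nabla\varphi(y),w\ra\qquad\forall\,w\in L .
\]
Consequently every $\eta\in\p_Tg(y)$ satisfies $\Pi\eta=\theta'(\varphi(y))\nabla\varphi(y)$. This is a positive multiple of $\nu+6q/\rho^2$, which is within $6/\rho$ of $\nu$. Also $g(y)>0$. Letting $\rho\to\infty$ and $\varepsilon\to0$ gives the sequences.
\end{proof}

\begin{defi}[Frame gradients]
Let $V$ be a boundary frame of $g_j$. In cases (T1) and (T2), the \emph{frame gradient} $\eta_j(V)$ is a vector $\eta$ given by Theorem \ref{grad}$(a)$ or $(b)$, respectively. If $g_j$ is not of finite type, we put $\eta_j(V):=-v_d$, the vector described in Theorem \ref{grad}$(c)$. We denote by $\hM(\bx)$ the set of finite nonnegative combinations of frame gradients, including $0$.
\end{defi}

In every case $\Pi\eta_j(V)$ is a positive multiple of $-v_d$. We shall work under either of the following hypotheses.
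\begin{itemize}
\item[(H1)] $\tK$ is convex.
\item[(H2)] $\tK$ is first-order convex at $\bx$, and every $g_j$ is of finite type at $\bx$.
\end{itemize}

\begin{thm}\label{dual}
Assume {\rm(H1)} or {\rm(H2)}. Then a feasible frame exists, and
\[
(\tK-\bx)^\circ=(C_0-\bx)^\circ+\hM(\bx).
\]
Each element of this cone has a representation with at most $d$ frame gradients.
\end{thm}

\begin{proof}
We first show that, for every frame $V$,
\begin{equation}\label{key}
V\text{ is feasible}\iff N\prec_V0 .
\end{equation}
Lemma \ref{convex} gives the forward implication, and also the reverse one under (H1). Assume (H2) and $N\prec_V0$. By Lemmas \ref{opt} and \ref{compact} and the bipolar theorem, $w_V(t)\in N^\circ\cap L=\cl\cR$ eventually. By \eqref{lead}, each $h_j$ is nonpositive on $\cR$, and hence on $\cl\cR$. So $\sigma_V(h_j)=-1$ for all $j$. Since $N_0\subseteq N$, the frame $V$ is feasible by \eqref{test}. This proves \eqref{key}.

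As $N$ is closed and contains no line, there is a unit vector $v_1\in L$ with $\la\cdot,v_1\ra<0$ on $N\setminus\{0\}$. Every frame beginning with $v_1$ is feasible.

Let $V$ be a boundary frame of $g_j$. Then $V$ is feasible and $V^-$ is not. By \eqref{key} and \eqref{flip}, $-v_d\in N$, so $\eta_j(V)\in N+L^\perp=(\tK-\bx)^\circ$. Since $\tK\subseteq C_0$, this proves the inclusion $\supseteq$.

Conversely, let $u\in(\tK-\bx)^\circ$. Then $\Pi u\in N$. A closed convex cone in $L$ that contains no line is generated by its extreme rays \cite[Theorem 18.5]{Roc}. By Carath\'eodory's theorem, $\Pi u$ is a nonnegative combination of at most $d$ unit vectors generating extreme rays of $N$. Let $\nu$ be one of them, and take $V$ from Lemma \ref{extreme}. By \eqref{key}, $V$ is feasible, while $V^-$ is not, because $\nu\succ_{V^-}0$. Hence at least one of the $m+1$ statements
\[
\bx+w_{V^-}(t)\in C_0,\qquad g_j(\bx+w_{V^-}(t))\le0\quad(j=1,\dots,m)
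\]
does not hold eventually.

If it is the first one, Lemma \ref{convex} gives $u'\in N_0$ with $u'\succ_{V^-}0$. Since $u'\in N$, we also have $u'\prec_V0$, and \eqref{flip} shows that $\nu\in N_0$. Otherwise $V$ is a boundary frame of some $g_j$, and $\nu$ is a positive multiple of $\Pi\eta_j(V)$. Thus $u$ is the sum of an element of $N_0+L^\perp$ and a nonnegative combination of at most $d$ frame gradients.
\end{proof}

For constraints of finite type, one inclusion of Theorem \ref{dual} already forces first-order convexity.

\begin{thm}\label{converse}
Let every $g_j$ be of finite type at $\bx$. If a feasible frame exists and $\hM(\bx)\subseteq(\tK-\bx)^\circ$, then $\tK$ is first-order convex at $\bx$.
\end{thm}

\begin{proof}
Put $Q:=(C_0-\bx)^\circ+\hM(\bx)$ and $T:=Q^\circ$. Since $L^\perp\subseteq Q\subseteq N+L^\perp$, we have $N^\circ\cap L\subseteq T\subseteq L$. In particular, the closed convex cone $T$ contains $\tK-\bx$ and $\cR$. It suffices to prove that $T\subseteq\cl\cR$.

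Let $U$ be the interior of $T$ in $L$. It is dense in $T$, because $T$ spans $L$. From $T\subseteq\cl\cone(C_0-\bx)$ and convexity we get
\begin{equation}\label{U}
U\subseteq\cone(C_0-\bx).
\end{equation}
Let $h:=\max_jh_j$ and let $W$ be a feasible frame. By Lemmas \ref{convex} and \ref{compact}, eventually $\la u,w_W(t)\ra<0$ for all unit vectors $u\in N$, and then $w_W(t)\in U$. By \eqref{test}, eventually $h(w_W(t))<0$. So $h$ takes a negative value on $U$.

Suppose that $h$ also takes a positive value on $U$, and let $V$ be the frame given by Lemma \ref{cross}. Since $v_1\in U$, the vector $z_1$ of \eqref{z} is eventually in $U$. By \eqref{U}, $\bx+w_V(t)\in C_0$ eventually. By \eqref{one}, $V$ is then a boundary frame of some $g_j$, so $-v_d\in Q$. It follows that $\la-v_d,\cdot\ra<0$ on $U$. But the first vector of $V^-$ lies in $U$, and its inner product with $-v_d$ is $0$ if $d\ge2$ and $1$ if $d=1$. This is a contradiction.

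Hence $h\le0$ on $U$. The zero sets of the $h_j$ are nowhere dense, so $h<0$ on a dense subset of $U$. By \eqref{lead} and \eqref{U}, this subset lies in $\cR$. Therefore $T\subseteq\cl\cR$.
\end{proof}

We next record when first-order information at $\bx$ is enough. Part $(a)$ is a relative version of the nondegeneracy results of \cite{Las,ML15}. Parts $(b)$ and $(c)$ are standard polarity arguments, included for comparison with \cite{Moh}.

\begin{cor}\label{first}
Let $\tK$ be first-order convex at $\bx$, and let every $g_j$ be tangentially convex at $\bx$.

\noindent$(a)$ If $0\notin\Pi\p_Tg_j(\bx)$ for all $j\in I(\bx)$, then $(\tK-\bx)^\circ=(C_0-\bx)^\circ+M(\bx)$.

\noindent$(b)$ The inclusion $T_{C_0}(\bx)\cap D(\bx)\subseteq T_{\tK}(\bx)$ holds if and only if
\[
(\tK-\bx)^\circ=(C_0-\bx)^\circ+\sum_{j\in I(\bx)}\cl\cone\Pi\p_Tg_j(\bx).
\]

\noindent$(c)$ The identity $(\tK-\bx)^\circ=(C-\bx)^\circ+M(\bx)$ holds if and only if $T_C(\bx)\cap D(\bx)\subseteq T_{\tK}(\bx)$ and $(C-\bx)^\circ+M(\bx)$ is closed.
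\end{cor}

\begin{proof}
Let $T:=T_{\tK}(\bx)=\cl\cR$. For $j\in I(\bx)$ we have $g_j'(\bx,\cdot)\le0$ on $\cR$. Hence $T\subseteq T_{C_0}(\bx)\cap D(\bx)$ and $M(\bx)\subseteq T^\circ=(\tK-\bx)^\circ$.

$(a)$ Treat the active constraints as (T1) and the others as (T0). Then (H2) holds and $\hM(\bx)\subseteq M(\bx)$, so Theorem \ref{dual} applies.

$(b)$ The closed convex cones $T_{C_0}(\bx)$ and $L\cap(\p_Tg_j(\bx))^\circ$, $j\in I(\bx)$, all contain $T$, which has interior points in $L$. So the polar of their intersection is the sum of their polars \cite[Corollary 16.4.2]{Roc}. This sum is the displayed right-hand side. It equals $T^\circ$ exactly when the intersection equals $T$.

$(c)$ The polar of the convex cone $(C-\bx)^\circ+M(\bx)$ is $T_C(\bx)\cap D(\bx)$. Apply the bipolar theorem.
\end{proof}

The closedness in $(c)$ does not follow from Abadie's qualification, even for one convex constraint.

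\begin{ex}\label{lens}
Let $Z:=\{u\in\R^2:u_1^2\le u_2,\ u_2^2\le u_1\}$ and $g(y):=\max_{u\in Z}\la u,y\ra$. Take $C:=\R^2$ and $\bx:=0$. Then $\p_Tg(0)=Z$ and
\[
M(0)=\{0\}\cup(0,\infty)^2,\qquad \tK=K=D(0)=T_{\tK}(0)=(-\infty,0]^2 .
\]
All hypotheses of \cite[Theorems 3.1, 4.1 and 4.2]{Moh} hold, and so does the strong CHIP. The point $x:=(1,0)$ has best approximation $0$. However, $x\notin M(0)$, so $P_C(x-u)\ne0$ for every $u\in M(0)$. Thus those theorems fail as stated. The proof of the first one uses that the cone generated by a tangential subdifferential is closed, which is false here.

On the other hand, $V=(-e_2,-e_1)$ is a boundary frame of $g$, and its frame gradient is the missing vector $(1,0)$.
\end{ex}

\section{Characterizations of Best Approximation without Constraint Qualifications}

We can now prove the main result. Of the assumptions made on $K$, $\tK$ and the $g_j$ in \cite[Theorems 4.1 and 4.2]{Moh}, hypothesis (H1) keeps only the convexity of $\tK$.

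\begin{thm}\label{main}
Assume {\rm(H1)} or {\rm(H2)}. For every $x\in\R^n$ the following are equivalent.

\noindent$(i)$ $\bx\in P_{\tK}(x)$.

\noindent$(ii)$ There are $0\le r\le d$, indices $j_1,\dots,j_r$, boundary frames $V_i$ of $g_{j_i}$ and numbers $\lambda_i\ge0$ such that
\[
\bx=P_{C_0}\Big(x-\sum_{i=1}^r\lambda_i\,\eta_{j_i}(V_i)\Big).
\]

\noindent$(iii)$ There are $r$, $j_i$, $V_i$ and $\lambda_i$ of the same kind such that
\[
0\in\p\|\cdot-x\|(\bx)+(C_0-\bx)^\circ+\sum_{i=1}^r\lambda_i\,\eta_{j_i}(V_i).
\]
When they hold, $\bx$ is the only best approximation. More generally, $\bx$ minimizes a convex function $f:\R^n\to\R$ over $\tK$ if and only if $(iii)$ holds with $f$ in place of $\|\cdot-x\|$.
\end{thm}

\begin{proof}
Under either hypothesis $\tK$ is first-order convex at $\bx$, so Lemma \ref{opt} applies. In particular, it gives the uniqueness.

$[(i)\Longleftrightarrow(ii)]$. Assertion $(i)$ means that $x-\bx\in(\tK-\bx)^\circ$. By Theorem \ref{dual}, this holds if and only if $x-u-\bx\in(C_0-\bx)^\circ$ for some nonnegative combination $u$ of at most $d$ frame gradients. Since $C_0$ is convex, the last inclusion says that $\bx=P_{C_0}(x-u)$.

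$[(i)\Longleftrightarrow(iii)]$. The point $\bx$ minimizes $f$ over $\tK$ if and only if $0\in\p f(\bx)+(\tK-\bx)^\circ$. Theorem \ref{dual} turns this into the stated condition. The case $f=\|\cdot-x\|$ is $(iii)$.
\end{proof}

For constraints of finite type, the geometric hypothesis is necessary in the following sense.

\begin{thm}\label{sharp}
Let every $g_j$ be of finite type at $\bx$. The following are equivalent.

\noindent$(a)$ $\tK$ is first-order convex at $\bx$.

\noindent$(b)$ A feasible frame exists, and assertions $(i)$ and $(ii)$ of Theorem \ref{main} are equivalent for every $x\in\R^n$.
\end{thm}

\begin{proof}
$[(a)\Longrightarrow(b)]$. This follows from Theorems \ref{dual} and \ref{main}.

$[(b)\Longrightarrow(a)]$. Let $\eta$ be a frame gradient and let $s>0$. The point $x:=\bx+s\eta$ satisfies $(ii)$, so $\bx\in P_{\tK}(x)$. That is, $2s\la\eta,y-\bx\ra\le\|y-\bx\|^2$ for all $y\in\tK$. Letting $s\to\infty$ gives $\eta\in(\tK-\bx)^\circ$. Now apply Theorem \ref{converse}.
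\end{proof}

We write out the analytic case. It extends Lasserre's rule \cite{Las} to points where nondegeneracy fails.

\begin{cor}\label{analytic}
Let $\tK$ be convex with nonempty interior, and let the $g_j$ be real analytic and not identically zero. For a frame $V$ of $\R^n$ and $j\in I(\bx)$, consider the multi-indices $\alpha$ of least order with $\p_V^\alpha g_j(\bx)\ne0$, and let $\alpha(j,V)$ be the lexicographically largest one. Call $(j,V)$ admissible if
\[
(C-\bx)^\circ\prec_V0,\qquad \p_V^{\alpha(k,V)}g_k(\bx)<0\ \ \forall\,k\in I(\bx),\qquad \alpha_n(j,V)\text{ is odd}.
\]
Then $\bx=P_{\tK}(x)$ if and only if
\[
\bx=P_C\Big(x-\sum_{i=1}^r\lambda_i\,\nabla\p_{V_i}^{\,\alpha(j_i,V_i)-e_n}g_{j_i}(\bx)\Big)
\]
for some $r\le n$, some admissible pairs $(j_i,V_i)$ and some $\lambda_i\ge0$.
\end{cor}

\begin{proof}
Here $L=\R^n$ and $C_0=C$. The active constraints satisfy (T2) and the others satisfy (T0). By \eqref{one}, \eqref{test} and Lemma \ref{sign}$(b)$, the pair $(j,V)$ is admissible exactly when $V$ is a boundary frame of $g_j$. Apply Theorem \ref{main} and \eqref{eta}.
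\end{proof}

The equivalence between the strong CHIP and the perturbation property also holds without a qualification. Put $L_K:=\spn(K-\bx)$, and let $\hM_K(\bx)$ be the cone $\hM(\bx)$ formed with $\R^n$ in place of $C$.

\begin{cor}
Let $\tK$ be first-order convex at $\bx$. Suppose that {\rm(H1)} or {\rm(H2)} holds when $C$ is replaced by $\R^n$. The following are equivalent.

\noindent$(a)$ $\{C,K\}$ has the strong CHIP at $\bx$.

\noindent$(b)$ For every $x\in\R^n$, $\bx=P_{\tK}(x)$ if and only if $\bx=P_C(x-u)$ for some $u\in L_K^\perp+\hM_K(\bx)$.
\end{cor}

\begin{proof}
By Lemma \ref{opt}, $(b)$ says that $(\tK-\bx)^\circ=(C-\bx)^\circ+L_K^\perp+\hM_K(\bx)$. By Theorem \ref{dual}, $L_K^\perp+\hM_K(\bx)=(K-\bx)^\circ$.
\end{proof}

\begin{rem}
Each identity in Corollary \ref{first} gives a perturbation property in the same way. Under the hypotheses of \cite[Theorem 4.2]{Moh}, the identity in part $(b)$ always holds. By part $(c)$, the perturbation property stated in that theorem holds for all $x$ exactly when $(C-\bx)^\circ+M(\bx)$ is closed.
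\end{rem}

In the following examples $\bx=0$. In the first two, classical multipliers fail to characterize the best approximation, so no theorem that produces such multipliers can apply.

\begin{ex}
Let $g(y):=(y_1^2+y_2^2)^4-y_1^3y_2^3$ and $C:=\{y:y_1+y_2\ge0\}$. Then $\tK\subseteq\R_+^2=\cl\cR$, so (H2) holds, and $C_0=C$. All derivatives of $g$ up to order five vanish at $0$. The leading part $h=-y_1^3y_2^3$ is itself degenerate, since $\nabla h=0$ wherever $h=0$.

The boundary frames are $(e_1,e_2)$ and $(e_2,e_1)$, both with $\alpha=(3,3)$. Their frame gradients are
\[
\nabla\p_1^3\p_2^2g(0)=(0,-36),\qquad \nabla\p_2^3\p_1^2g(0)=(-36,0).
\]
For $x:=(-1,0)$ we get $0=P_C\big(x-\frac1{36}(-36,0)\big)$, which certifies that $0=P_{\tK}(x)$. In contrast, $M(0)=\{0\}$ and $P_C(x)=(-\frac12,\frac12)$.
\end{ex}

\begin{ex}\label{nonconv}
Let $g(y):=\big(y_1^2(y_1-1)^2-y_2\big)^3$ and $C:=\R^2$. The set $\tK$ contains $(1,0)$ but no point $(s,0)$ with $0<s<1$. So it is neither convex nor nearly convex at $0$. It is first-order convex at $0$, with $\cl\cR=\{y:y_2\ge0\}$. The boundary frames are $(\pm e_1,e_2)$, with frame gradient $\nabla\p_2^2g(0)=(0,-6)$. Theorem \ref{main} shows that $0\in P_{\tK}(x)$ exactly when $x_1=0$ and $x_2\le0$. Again $M(0)=\{0\}$.
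\end{ex}

The next example shows why derivatives must be selected by frames.

\begin{ex}
Let $g(y):=y_2(y_1^2+y_2^2)$ and $C:=\R^2$, so that $\tK=\{y:y_2\le0\}$. Neither the higher derivative $\nabla\p_1\p_2g(0)=(2,0)$ nor the scaled nearby gradient $s^{-2}\nabla g(s,s)=(2,4)$ belongs to $\tK^\circ$. Admitting either one would certify false best approximations. The boundary frames are $(\pm e_1,-e_2)$, and they select $\nabla\p_1^2g(0)=(0,2)$.
\end{ex}

\begin{rem}
Three further features of the results cannot be improved in general.

\noindent$(1)$ The bound $r\le d$ is attained. Take $C=\R^n$, $g_j(y)=y_j^3$ for $j=1,\dots,n$, and $x=(1,\dots,1)$. Each frame gradient of $g_j$ is a multiple of $e_j$.

\noindent$(2)$ The set $C_0$ cannot be replaced by $C$. Let $C$ be the unit disc centered at $(0,1)$ and let $g(y)=y_2$. Then $\tK=\{0\}$, and the gradient of every derivative of $g$ is a multiple of $e_2$. But $P_C(e_1-\lambda e_2)\ne0$ for all $\lambda\in\R$.

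\noindent$(3)$ The existence of a feasible frame cannot be omitted from Theorem \ref{sharp}$(b)$. For $g(y)=y_1^2y_2^2$ and $C=\R^2$ there is no feasible frame, and assertions $(i)$ and $(ii)$ of Theorem \ref{main} both reduce to $x=0$. Yet $\tK$, the union of the two axes, is not first-order convex at $0$.
\end{rem}

\end{document}
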